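# The Limit of Feature Selection for Support Vector Machines with a Diverging True Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Wu, Wang and Li (2016a) proved that an information criterion consistently selects the relevant features of a linear support vector machine when their number is fixed. They left open how fast this number $q$ may grow and how small the weakest signal $b$ may be. We answer both questions up to constants, in the worst case over distributions that satisfy their regularity conditions. Suppose that there are $n$ observations and $p\ge n$ features, that $q\to\infty$, and that $b^2\le 1/(4q)$, a bound which those conditions force up to a constant. Then consistent selection is possible exactly when $nb^2$ is at least of order $q+\log p$. For $nb^2$ between a large multiple of $\log p$ and a small multiple of $q$, the minimax number of selection errors is of order $q/(nb^2)$. The information criterion attains both rates with a penalty chosen according to $b$. The lower bound applies to every method and loses no logarithmic factor. In particular, order $q^2$ observations are necessary even for signals of the largest possible order. The proof constructs a population support vector machine that decodes a secret sharing scheme whose secret the sample does not reveal.

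**Keywords:** Diverging Model Spaces, Feature Selection, Information Criterion, Minimax Lower Bound, Support Vector Machines

## 1. Introduction

We study feature selection for the linear support vector machine (SVM). A feature is called relevant if its coefficient in the minimizer of the population hinge loss is nonzero. Suppose that at most $q$ of the $p$ features are relevant, each with a coefficient of size at least $b$. In Gaussian linear regression with a well-conditioned design, the analogous set can be identified once $nb^2\gtrsim\log p$ and $n\gtrsim q\log p$ (Wainwright, 2009); see Butucea et al. (2018) for sharp results in the sequence model. The SVM is not tied to a model for the labels, so its behavior may be different. Our aim is to find what $n$, $p$, $q$ and $b$ must satisfy.

Several sufficient conditions are known. Claeskens et al. (2008) introduced an information criterion for the SVM. Building on Koo et al. (2008), Zhang et al. (2016a) proved that a modification, $\mathrm{SVMIC}_H$, is consistent for fixed $q$ and exponentially large $p$. They suggested an extension to $q=O(n^{a_1})$ and $nb^2\gtrsim n^{a_2}$ with $2a_1<a_2\le1$, a condition also used for nonconvex penalties by Zhang et al. (2016b). For convex Lipschitz losses, the guarantees of Kubkowski and Mielniczuk (2019) require $nb^2\gg q^2\log p$. Thresholding the $L_1$ penalized SVM requires $nb^2\gg q\log p$ if one uses the error bound of Peng et al. (2016). We know of no earlier lower bound on $nb^2$ under these regularity conditions that exceeds the order $\log p$.

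In this paper we show that the correct order is $q+\log p$, uniformly over the conditions of Zhang et al. (2016a). More generally, when $nb^2$ lies between the orders $\log p$ and $q$, the best possible number of errors is of order $q/(nb^2)$. Both statements concern $p\ge n$, $q\to\infty$ and $b^2\le1/(4q)$. Zhang et al. (2016a) restricted their search to models smaller than $\sqrt n$ on the ground that larger ones cannot be estimated. Estimation in fact remains possible well beyond that size. For selection, however, $\sqrt n$ is a barrier for every method.

The main difficulty is the lower bound. Like the bounds for nonsmooth functionals of Lepski et al. (1999) and Cai and Low (2011), it compares two mixtures. Their moment matching yields separations that are logarithmically smaller than the noise level. Bounds without this loss are known for worst-case functionals assembled from exponentially many bumps (Ibragimov et al., 1986; Koltchinskii and Zhilova, 2021). Our functional must be a coefficient of an SVM with bounded features and a bounded margin density, which allows only a limited total weight of hinges. We meet this constraint by combining polynomial secret sharing (Shamir, 1979; Blakley and Meadows, 1985), code concatenation (Forney, 1966), and the representation of a dynamic program by linear inequalities (Martin et al., 1990).

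Section 2 recalls the criterion. Section 3 states the results and describes the construction, and Section 4 discusses their scope. The proofs are in the appendix.

## 2. Support vector machine information criterion

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X=(1,\mathbf X^+)\in\mathbb R^{p+1}$ and $Y\in\{1,-1\}$. For $\boldsymbol\beta=(\beta_0,\boldsymbol\beta^+)$ put
$$L(\boldsymbol\beta)=\mathbb E(1-Y\mathbf X^T\boldsymbol\beta)_+,\qquad \boldsymbol\beta^*=\arg\min L,\qquad S^*=\{j\ge1:\beta_j^*\ne0\}.$$
For $S\subset\{1,\dots,p\}$, let $\widehat{\boldsymbol\beta}_S$ minimize $\sum_i(1-Y_i\mathbf X_i^T\boldsymbol\beta)_++\|\boldsymbol\beta^+\|^2/2$ over vectors supported on $S\cup\{0\}$. The criterion of Zhang et al. (2016a) is
$$\mathrm{SVMIC}_H(S)=\sum_{i=1}^n(1-Y_i\mathbf X_i^T\widehat{\boldsymbol\beta}_S)_++\Lambda_n|S|,$$
where $\Lambda_n$ is their $L_n\log n$. We write $\widehat S$ for any minimizer subject to $|S|\le M_n$.

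A *selector* is an arbitrary, possibly randomized, estimator $\widetilde S$ of $S^*$. Its number of errors is $|\widetilde S\triangle S^*|$.

## 3. Theoretical results

### 3.1 Notations and conditions

Subvectors indexed by $S$ include the intercept. We denote by $\mathbf H(\boldsymbol\beta_S)$ the Hessian of $L$ within model $S$. Call $S$ *admissible* if $S\supset S^*$ and $|S\setminus S^*|\le M_n$. Fix a constant $M\ge1$.

- **(C1)** The two class densities of $\mathbf X^+$ are continuous and positive on a common ball, and $\boldsymbol\beta^*$ is unique.
- **(C2)** $|X_j|\le M$ for all $j$.
- **(C3)** $\lambda_{\max}(\mathbb E\mathbf X_S\mathbf X_S^T)\le M$ for admissible $S$.
- **(C4)** Given either value of $Y$, the margin $Y\mathbf X^T\boldsymbol\beta^*$ has a density, which lies in $[1/M,M]$ on $[3/4,5/4]$.
- **(C5)** For admissible $S$, the Hessian exists and is continuous on $\|\boldsymbol\beta_S-\boldsymbol\beta_S^*\|\le1/M$, and its eigenvalues there lie in $[1/M,M|S|]$.

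These are the distributional conditions (A1)–(A4) and (A7) of Zhang et al. (2016a), written with uniform constants. Let $\mathcal P(p,q,b)$ consist of the distributions that satisfy them and have $|S^*|\le q$ and $\min_{j\in S^*}|\beta^*_j|\ge b$. All our examples satisfy the conditions with $M_n=p$, and hence with every $M_n$.

The conditions limit the strength of the signals.

**Lemma 1** *Under (C4) and (C5), $\|\boldsymbol\beta^*\|\le M$. Hence $|S^*|b^2\le M^2$ on $\mathcal P(p,q,b)$.*

The restriction $b^2\le1/(4q)$ used below therefore costs only a constant factor.

### 3.2 Errors of $\mathrm{SVMIC}_H$ for a diverging $q$

Put $\ell=\log\max(n,p)$. The next lemma uses standard empirical process tools. Its point is that only the irrelevant features carry the factor $\ell$.

**Lemma 2** *Suppose $\ell\le n$. There is $C_1=C_1(M)$ such that the following holds with probability tending to one, uniformly under (C1)–(C5). For every $m\le M_n$ and every $\mathbf u$ with $\|\mathbf u\|\le1/M$ and $m$ nonzero coordinates outside $S^*\cup\{0\}$,*
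$$D_n(\mathbf u):=\sum_{i=1}^n\big\{(1-Y_i\mathbf X_i^T(\boldsymbol\beta^*+\mathbf u))_+-(1-Y_i\mathbf X_i^T\boldsymbol\beta^*)_+\big\}\ge\frac{n\|\mathbf u\|^2}{4M}-C_1\{|S^*|+(m+1)\ell\}.$$

Taking $m=0$ and using convexity shows that $\widehat{\boldsymbol\beta}_{S^*}$ is consistent whenever $q+\ell=o(n)$. For selection we obtain the following.

**Theorem 3** *There is $K=K(M)$ such that, if $M_n\ge q$ and $K\ell\le\Lambda_n\le nb^2/K$, then*
$$\inf_{\mathcal P(p,q,b)}\Pr\big(|\widehat S\triangle S^*|\le Kq/\Lambda_n\big)\to1\qquad\text{as }n\to\infty.$$

### 3.3 A lower bound for all selectors

The construction has three parts. We embed a convex program in a population SVM, choose a program that decodes a secret bit, and show that the sample does not reveal the bit.

**The embedding.** Let $d$ be a power of $4$. A *hinge sum with parameters $(K_0,\Gamma)$* is a finite sum
$$\Psi(\mathbf x,t)=\sum_r\mu_r\,(g_r(\mathbf x,t))_+,\qquad g_r(\mathbf x,t)=\mathbf a_r^T\mathbf x+\alpha_rt+\alpha_r',\qquad(\mathbf x,t)\in\mathbb R^d\times\mathbb R,$$
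in which $\mu_r>0$ and
$$\|\mathbf a_r\|_1+|\alpha_r|+|\alpha'_r|\le1,\qquad\sum_r\mu_r\le K_0,\qquad d\,\lambda_{\max}\Big(\sum_r\mu_r\mathbf a_r\mathbf a_r^T\Big)\le\Gamma.\tag{1}$$
Fix a set of input coordinates $\mathcal I\subset\{1,\dots,d\}$. For $\boldsymbol\theta\in\{0,1\}^d$ supported on $\mathcal I$, consider
$$\Phi_{\boldsymbol\theta}(\mathbf x,t)=\frac{\|\mathbf x-\boldsymbol\theta\|^2}{2d}+\frac{t^2}2+\Psi(\mathbf x,t).$$

Divide the features into one *anchor*, $d$ *carriers* and $p-d-1$ *candidates*. Fix a set $T$ of $k$ candidates, and put $\mathbf e_T=k^{-1/2}\mathbf 1_T\in\mathbb R^{p-d-1}$.

Let $\mathbf Q$ be the $d\times d$ tensor power of $\mathbf 1\mathbf 1^T-2\mathbf I_4$. It is symmetric with entries $\pm1$, and satisfies $\mathbf Q^2=d\mathbf I$ and $\mathbf Q\mathbf 1=\sqrt d\,\mathbf 1$. For a diagonal sign matrix $\mathbf D$, put $\mathbf U=\mathbf Q\mathbf D$. Let $\mathbf w_0=d^{-1/2}\mathbf 1\in\mathbb R^d$ and $\mathbf w=(\mathbf w_0,\mathbf 0)\in\mathbb R^{p-1}$.

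We use the following independent ingredients.

- $R_0$ has density $f_0$, which equals $1/5$ on $[-2,2]$ and decreases linearly to zero at $\pm3$.
- $\zeta$ and the coordinates of $\mathbf V\in\mathbb R^{p-1}$ have the triangular density on $[-1,1]$.
- $\boldsymbol\xi'=\sqrt{1-1/d}\,\boldsymbol\xi^\circ\pm\mathbf w_0$, with a fair sign. To form $\boldsymbol\xi^\circ$, match the $d$ coordinates in pairs uniformly at random, and independently give each pair the values $(1,-1)$ or $(-1,1)$ with equal probability.
- $\boldsymbol\xi''\in\mathbb R^{p-d-1}$ consists of independent fair signs.
- $J$ is uniform on $\{1,\dots,d\}$, and $\sigma\in\{\pm1\}$ has $\mathbb E(\sigma\mid J)=\kappa\theta_J$.

Here $\kappa=\gamma^2\delta/5$, for small numbers $\gamma,\delta>0$. Draw $(R,\mathbf W^\circ)$ from the mixture below, dividing the weights by their sum $\Omega$.

| Component | Weight | $R$ | $\mathbf W^\circ$ |
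|---|---|---|---|
| base | $1$ | $R_0$ | $\gamma(\boldsymbol\xi',\boldsymbol\xi'')$ |
| input | $1$ | $(8+\zeta)/15$ | $\sigma\,1\{J\in\mathcal I\}\,(\mathbf U\mathbf e_J,\mathbf 0)$ |
| hinge $r$ | $\kappa\mu_r$ | $1-\delta(\alpha_r'+\gamma\zeta)$ | $-(\mathbf U\mathbf a_r,\alpha_r\mathbf e_T)$ |

Set $\mathbf W=\mathbf W^\circ+\kappa p^{-4}\mathbf V$. With an independent fair sign $Y$, define
$$\mathbf X^+=Y\,(R-\mathbf W^T\mathbf w,\ \mathbf W).\tag{2}$$
Call the resulting distribution $P_{\boldsymbol\theta,\mathbf D}$. Only the input component depends on $\boldsymbol\theta$.

**Lemma 4** *Fix $K_0\ge1$ and $0<\varepsilon<1/4$, and let $\gamma=\varepsilon/(16K_0)$. There are positive constants $M_0,c_0,d_0$, depending only on $K_0$ and $\varepsilon$, with the following property. Suppose that $d\ge d_0$, $1\le\Gamma\le\sqrt{\log d}$ and $0<\delta^2\le c_0/\log d$. Let $(\mathbf x^\circ,t^\circ)$ satisfy*
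$$\Phi_{\boldsymbol\theta}(\mathbf x^\circ,t^\circ)\le1,\qquad|x_j^\circ|\le1\quad(j\in\mathcal I).\tag{3}$$

*(a) Under $P_{\boldsymbol\theta,\mathbf D}$ the minimizer $\boldsymbol\beta^*$ is unique. Its candidate coefficients are $\delta t^*\mathbf e_T$, for a pair $(\mathbf x^*,t^*)$ with $\Phi_{\boldsymbol\theta}(\mathbf x^*,t^*)\le\Phi_{\boldsymbol\theta}(\mathbf x^\circ,t^\circ)+2\varepsilon$.*

*(b) If $g_r(\mathbf x^*,t^*)\le-\varepsilon$ whenever $\alpha_r\ne0$, then $t^*=0$.*

*(c) For all but a fraction $1/d$ of the matrices $\mathbf D$, the anchor and all carriers have coefficients at least $1/(2\sqrt d)$, and (C1)–(C5) hold with $M=M_0$ and $M_n=p$. The eigenvalues in (C5) are then at most $M_0\Gamma$.*

**The secret.** For $j\ge0$, let $A_j$ be the least power of $2$ with $A_j\ge16(j+1)^2$, and let $\mathbb F_j$ be the field with $A_j$ elements. Put $B_0=1$ and $B_j=A_0\cdots A_{j-1}$. Then
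$$A_0=16,\qquad A_{j-1}\le A_j\le8A_{j-1},\qquad\sum_{j\ge0}2/A_j\le1/4,\qquad B_j\ge16^j.\tag{4}$$
For each $j\ge1$, fix an injection $s\mapsto(s_1,s_2)$ from $\mathbb F_j$ to $\mathbb F_{j-1}^2$.

Take a height $h\ge1$ with $32B_h\le d$. Form $\lfloor d/(32B_h)\rfloor$ trees with roots at level $h$ and leaves at level $0$. A node $\nu$ at level $j\ge1$ has children $\nu i$, indexed by $i\in\mathbb F_{j-1}$. The total number $N$ of leaves lies in $[d/64,d/32]$.

Given a secret $\omega\in\{0,1\}\subset\mathbb F_h$, give every root the label $\omega$. Each node $\nu$ at level $j\ge1$ with label $s$ independently draws a uniform $s_0\in\mathbb F_{j-1}$, and gives its child $\nu i$ the label
$$s_0+s_1i+s_2i^2.\tag{5}$$
Identify $\mathcal I$ with the $16N$ pairs $(\nu,s)$ consisting of a leaf and an element of $\mathbb F_0$. Set $\theta_{\nu,s}=1$ exactly when $\nu$ has label $s$.

**Lemma 5** *Let $\varepsilon=10^{-6}$. There are absolute constants $K_0,C_2\ge1$ and a hinge sum with parameters $(K_0,C_2h^{14})$, not depending on the labels, with the following property. For every possible labelling there is $(\mathbf x^\circ,t^\circ)$ satisfying (3) such that $\Phi_{\boldsymbol\theta}(\mathbf x,t)\le\Phi_{\boldsymbol\theta}(\mathbf x^\circ,t^\circ)+2\varepsilon$ implies*

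- *$t\ge1/100$, if $\omega=1$;*
- *$g_r(\mathbf x,t)\le-\varepsilon$ whenever $\alpha_r\ne0$, if $\omega=0$.*

Thus the features in $T$ are relevant exactly when $\omega=1$. On the other hand, the label of any single child in (5) is uniform. The information about a label is therefore roughly squared at each level.

**Lemma 6** *Let $\overline P_\omega$ be the average of $P_{\boldsymbol\theta,\mathbf D}^{\otimes n}$ over the random labelling with secret $\omega$. For every $\mathbf D$, and $\gamma$ as in Lemma 4, the total variation distance satisfies*
$$\mathrm{TV}(\overline P_0,\overline P_1)\le2d\,\big(2^{14}\delta\sqrt{n/d}\big)^{2^h}.$$

Lemmas 4–6 give parts (a) and (b) of our main result. Part (c) is the usual cost of searching among $p$ features.

**Theorem 7** *There are absolute constants $M_0$, $q_0$, $C$ and $c_1\in(0,1/2]$ such that the following holds for $M\ge M_0$, $q_0\le q\le p$, $0<b^2\le1/(4q)$, every $n$ and every selector $\widetilde S$.*

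*(a) If $k$ is an integer with $1\le k\le q/2$ and $kb^2\le c_1\min\{q/n,\,1/\log q\}$, then*
$$\sup_{\mathcal P(p,q,b)}\Pr\big(|\widetilde S\triangle S^*|\ge k/2\big)\ge\frac12-\frac{20}q.$$
*This remains true if the eigenvalues in (C5) are required to be at most $C(\log\log q)^{14}$.*

*(b) Fix $\iota>0$. If also $kb^2\le q^{1-\iota}/n$ and $q\ge q_0(\iota)$, the bound in (a) holds with those eigenvalues at most a constant $C(\iota)$.*

*(c) If $nb^2\le\log p$, then $\sup_{\mathcal P(p,q,b)}\Pr(\widetilde S\ne S^*)\ge1/2-p^{-1/4}$.*

### 3.4 Application to the minimum signal condition

The upper and lower bounds match.

**Theorem 8** *Fix $M\ge M_0$. Let $n,q\to\infty$, with $p\ge\max(n,q)$, $M_n\ge q$ and $0<b^2\le1/(4q)$. Use $\Lambda_n=nb^2/K$ in $\mathrm{SVMIC}_H$. There are $c,C>0$, depending only on $M$, for which the following holds in the worst case over $\mathcal P(p,q,b)$.*

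*(a) If $nb^2\ge C(q+\log p)$, then $\Pr(\widehat S=S^*)\to1$. If $nb^2\le c(q+\log p)$, every selector differs from $S^*$ with probability at least $1/2-o(1)$.*

*(b) If $C\log p\le nb^2\le cq$, then $\widehat S$ makes at most $Cq/(nb^2)$ errors with probability tending to one. Every selector makes at least $cq/(nb^2)$ errors with probability at least $1/2-o(1)$.*

For $b^2=1/(4q)$, the sample size needed for exact selection is of order $q^2+q\log p$. For $n$ between the orders $q\log p$ and $q^2$, the number of errors is of order $q^2/n$.

To compare with the suggestion of Zhang et al. (2016a), let $q\asymp n^{a_1}$ and $nb^2\asymp n^{a_2}$, where $a_1,a_2>0$ and $\log p=n^{o(1)}$. By Lemma 1, a true model of this size exists only if $a_1+a_2\le1$. Their condition $a_2>2a_1$ thus covers only $a_1<1/3$. Within the region $a_1+a_2<1$, the condition $a_2>a_1$ is sufficient, and no method is uniformly consistent if $a_2<a_1$.

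## 4. Discussion

We have determined how far the consistency of $\mathrm{SVMIC}_H$ extends under its original regularity conditions. The construction also has a consequence for estimation. Take $k=1$ and let $\delta$ be a small multiple of $\sqrt{q/n}$, with $q\log q\le n$. Lemmas 4–6 then show that one prespecified coefficient cannot be estimated faster than $\sqrt{q/n}$, even if all other relevant features are known. For smooth estimating equations, Lin et al. (2024) overcome a barrier at $n\asymp q^2$ by bias correction. No correction can remove the barrier found here.

The lower bound is a worst-case statement. Our densities are continuous but not equicontinuous as $n$ grows, and our features are bounded but need not be jointly sub-Gaussian. Stronger assumptions of either kind may permit weaker signals. If the Hessian is bounded by a constant, Theorem 7(b) gives the same exponents, but we have not determined the subpolynomial factor in that case. Finally, we have not optimized the constants or considered the cost of computing $\widehat S$.

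## Appendix A.

Constants denoted by $C$ and $c$ may change from line to line.

### Proof of Lemma 1

Let $Z=Y\mathbf X^T\boldsymbol\beta^*$ and $\psi(s)=L(s\boldsymbol\beta^*)$. For $1<s<4/3$, (C4) gives
$$\psi'(s)-\psi'(1)=\mathbb E[Z\,1\{1/s\le Z<1\}]\le M(s-1).$$
By (C5), $\|\boldsymbol\beta^*\|^2/M\le\psi''(1)\le M$. ∎

### Proof of Lemma 2

Write $q^*=|S^*|$ and $I=S^*\cup\{0\}$. Define
$$\mathcal N(\mathbf u)=\sqrt{q^*+\ell}\,\|\mathbf u_I\|+\sqrt\ell\,\|\mathbf u_{I^c}\|_1,\qquad Z(r)=\sup_{\mathcal N(\mathbf u)\le r}|D_n(\mathbf u)-\mathbb ED_n(\mathbf u)|.$$
Let $\epsilon_i$ be independent fair signs. Composition with $1$-Lipschitz functions vanishing at zero increases the expected supremum of an absolute Rademacher sum by at most a factor of two (Ledoux and Talagrand, 1991, Theorem 4.12). With symmetrization and (C2), this gives
$$\mathbb EZ(r)\le4r\left\{\frac{\mathbb E\|\sum_i\epsilon_i\mathbf X_{i,I}\|}{\sqrt{q^*+\ell}}+\frac{\mathbb E\|\sum_i\epsilon_i\mathbf X_i\|_\infty}{\sqrt\ell}\right\}\le Cr\sqrt n.$$
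Each summand of $D_n(\mathbf u)$ is bounded by $|\mathbf X_i^T\mathbf u|\le Mr$. By (C2) and (C3), its second moment is at most $2M^2r^2/\ell$.

For functions bounded by $B$ and with variances at most $v$, Talagrand's inequality (Bousquet, 2002) states that such a supremum exceeds $2\mathbb EZ+C(\sqrt{nvx}+Bx)$ with probability at most $e^{-x}$. Take $x=\min(\ell,\sqrt n)$. Then $Z(r)\le Cr\sqrt n$ except with probability $e^{-x}$.

Apply this at $r=2^j/\sqrt n$ for $j=0,1,\dots$. Only $O(\ell)$ values are needed to cover $\|\mathbf u\|\le1$, and $\ell e^{-x}\to0$ because $\log n\le\ell\le n$. Thus, with probability tending to one,
$$|D_n(\mathbf u)-\mathbb ED_n(\mathbf u)|\le C\{\sqrt n\,\mathcal N(\mathbf u)+1\}\qquad\text{for all }\|\mathbf u\|\le1.$$
For the vectors in the lemma, $\mathcal N(\mathbf u)\le\sqrt{q^*+(m+1)\ell}\,\|\mathbf u\|$, and (C5) gives $\mathbb ED_n(\mathbf u)\ge n\|\mathbf u\|^2/(2M)$. Completing the square finishes the proof. ∎

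### Proof of Theorem 3

Condition (C4) implies $q^*\ge1$. For $K\ge M^2$, Lemma 1 gives $q^*\Lambda_n\le n$. In particular $\ell\le n$, so we may work on the event of Lemma 2.

Put $m=|\widehat S\setminus S^*|$, $m'=|S^*\setminus\widehat S|$ and $\mathbf u=\widehat{\boldsymbol\beta}_{\widehat S}-\boldsymbol\beta^*$. Comparison with $\boldsymbol\beta=\mathbf 0$ shows that $\mathrm{SVMIC}_H(S^*)\le2n$. Hence $m\Lambda_n\le2n$, and
$$q^*+(m+1)\ell\le4n/K.\tag{6}$$
We claim that, for large $K$,
$$D_n(\mathbf u)\ge\frac{nm'b^2}{8M^5}-C_1\{q^*+(m+1)\ell\}.\tag{7}$$
If $\|\mathbf u\|\le1/M$, this follows from Lemma 2 and $\|\mathbf u\|^2\ge m'b^2$. Otherwise, Lemma 2 and (6) give $D_n(\mathbf u/(M\|\mathbf u\|))\ge n/(8M^3)$. Since $D_n$ is convex and vanishes at zero, the same bound holds for $D_n(\mathbf u)$. Now $m'b^2\le M^2$ gives (7).

The total hinge loss of $\widehat{\boldsymbol\beta}_{S^*}$ exceeds that of $\boldsymbol\beta^*$ by at most $M^2/2$. For $K\ge16M^5$, it follows that
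$$0\ge\mathrm{SVMIC}_H(\widehat S)-\mathrm{SVMIC}_H(S^*)\ge(m+m')\Lambda_n-C_1q^*-C_1(m+1)\ell-M^2/2.$$
If $m+m'\ge1$ and $K$ is large, then $C_1(m+1)\ell+M^2/2\le(m+m')\Lambda_n/2$. Therefore $m+m'\le2C_1q/\Lambda_n$. ∎

### An auxiliary lemma

For a distribution of the form (2), we use the coordinates
$$\boldsymbol\beta=(\beta_0,\ 1+u,\ (1+u)\mathbf w+\mathbf v),\qquad Y\mathbf X^T\boldsymbol\beta=Y\beta_0+(1+u)R+\mathbf W^T\mathbf v.\tag{8}$$
When $\|\mathbf w\|\le1$, this change of coordinates and its inverse are $2$-Lipschitz.

**Lemma 9** *Consider (2) with $\|\mathbf w\|\le1$, and with $|R|$, $\|\mathbf W\|_\infty$ and $|\mathbf W^T\mathbf w|$ at most $3$. Let $(R,\mathbf W)$ be a finite mixture with probabilities $\pi_i$. In component $i$, let $R$ and $\mathbf W$ be independent with continuous densities, that of $R$ being $f_i\le F_i$. Suppose that, for some $C_*,\Gamma\ge1$ and all unit vectors $\mathbf e$,*
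$$\sum_i\pi_iF_i\le C_*,\qquad\mathbb E(\mathbf W^T\mathbf e)^2\le C_*,\qquad\sum_i\pi_iF_i\,\mathbb E_i(\mathbf W^T\mathbf e)^2\le C_*\Gamma.$$
*Suppose also that component $0$ has $\pi_0\ge1/3$, $R=R_0$, and a symmetric $\mathbf W$ with $\mathbb E_0(\mathbf W^T\mathbf e)^2\ge1/C_*$ and $\mathbb E_0(\mathbf W^T\mathbf e)^4\le C_*$.*

*Then there are $M',r_0>0$, depending only on $C_*$, such that (C2), (C3) and the density part of (C1) hold with $M=M'$. Moreover, for $\|(\beta_0,u,\mathbf v)\|\le r_0$, the full Hessian is continuous with eigenvalues in $[1/M',M'\Gamma]$, and the conditional margin densities lie in $[1/M',M']$ on $[3/4,5/4]$.*

**Proof.** Boundedness, the second moment bound and continuity of the densities follow from (2). Component $0$ is symmetric, so the class densities are positive on a common ball.

Put $R^*=(1-Y\beta_0-\mathbf W^T\mathbf v)/(1+u)$. In the coordinates (8), the second derivative of $L$ along a unit vector $(e_0,e_1,\mathbf e_2)$ is
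$$\frac1{1+u}\sum_i\pi_i\,\mathbb E_i\big[f_i(R^*)(e_0Y+e_1R^*+\mathbf W^T\mathbf e_2)^2\big].\tag{9}$$
This is continuous. It is at most $C\Gamma$, because $f_i$ vanishes outside $[-3,3]$.

For the lower bound, keep only component $0$. The variable $G=e_0Y+e_1+\mathbf W^T\mathbf e_2$ has $\mathbb E_0G^2\ge1/C_*$ and $\mathbb E_0G^4\le C$. The event $\mathcal A=\{(R^*-1)^2\le1/(8C_*)\}$ fails with probability at most $Cr_0^2$. On $\mathcal A$ we have $f_0(R^*)=1/5$, and the square in (9) is at least $G^2/2-1/(8C_*)$. By Cauchy–Schwarz, $\mathbb E_0[G^21_{\mathcal A^c}]\le Cr_0$. So (9) is bounded below by a positive constant when $r_0$ is small.

Given $Y$, the margin density at $z$ is $(1+u)^{-1}\sum_i\pi_i\,\mathbb E_i f_i\big((z-Y\beta_0-\mathbf W^T\mathbf v)/(1+u)\big)$. It is at most $2C_*$. For $z\in[3/4,5/4]$ and small $r_0$, the argument of $f_0$ lies in $[-2,2]$ with probability at least $1/2$, which gives the lower bound. ∎

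### Proof of Lemma 4

Constants here depend only on $K_0$ and $\varepsilon$. We take $c_0$ small and $d_0$ large, so that in particular $2\le\Omega\le3$.

*Step 1: Regularity.* The vector $\boldsymbol\xi^\circ$ is orthogonal to $\mathbf w_0$ and has covariance $\frac d{d-1}(\mathbf I-\mathbf w_0\mathbf w_0^T)$. Thus $\boldsymbol\xi=(\boldsymbol\xi',\boldsymbol\xi'')$ is symmetric, has identity covariance, and satisfies $|\boldsymbol\xi^T\mathbf w|=1$. Given the matching, $\boldsymbol\xi^T\mathbf e$ is a Rademacher sum whose squared coefficients total at most $3\|\mathbf e\|^2$. Hence
$$\Pr(|\boldsymbol\xi^T\mathbf e|>z)\le2\exp\{-z^2/(6\|\mathbf e\|^2)\}.\tag{10}$$

For any $\mathbf a$, both $\|\mathbf U\mathbf a\|_\infty$ and $|(\mathbf U\mathbf a)^T\mathbf w_0|$ are at most $\|\mathbf a\|_1$. This gives the boundedness required in Lemma 9.

Let $\mathbf e$ be a unit vector. In the input component, $\mathbb E(\mathbf e^T\mathbf W^\circ)^2\le1$ and the density of $R$ is at most $15$. In hinge component $r$, the weight times the density bound is $\kappa\mu_r/(\delta\gamma)=\gamma\mu_r/5$. By (1), the vectors $\mathbf W_r^\circ$ of these components satisfy $\sum_r\mu_r(\mathbf e^T\mathbf W_r^\circ)^2\le2\Gamma+2K_0$. Also $\kappa\Gamma\le1$. So Lemma 9 applies with a constant $C_*$.

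*Step 2: Reduction to $\Phi_{\boldsymbol\theta}$.* The convex function $L$ is invariant under changing the sign of $\beta_0$, changing the sign of a candidate coefficient outside $T$, and permuting $T$. By averaging, a minimizer over
$$\mathcal V=\{\beta_0=0,\ u=\delta\bar u,\ \mathbf v=\delta(\mathbf U\mathbf x/d,\ t\mathbf e_T)\}$$
is a global minimizer. On $\mathcal V$ we have $\|\mathbf v\|^2=\delta^2(\|\mathbf x\|^2/d+t^2)$. We work on the compact set
$$\mathcal K=\{|\bar u|\le1,\ \|\mathbf x\|^2/d+t^2\le16\},$$
on which $\|(\beta_0,u,\mathbf v)\|\le5\delta\le r_0/2$. Replacing $\mathbf W$ by $\mathbf W^\circ$ changes $L$ by at most $4\kappa\delta p^{-4}$ on $\mathcal K$. We make this replacement and evaluate each component.

Let $\varphi(z)=\mathbb E(z-R_0)_+$. For $|z|\le2$, it equals $19/30+z/2+z^2/10$. The base loss is $(1+u)\mathbb E\varphi(R^*)$. Using the quadratic expression for all $z$ gives
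$$\frac{19(1+u)}{30}+\frac12+\frac{1+\gamma^2\|\mathbf v\|^2}{10(1+u)}.$$
The event $|R^*|>2$ requires $|\mathbf v^T\mathbf W^\circ|>1/2$. By (10) and Cauchy–Schwarz, the error is therefore at most $Ce^{-c/\delta^2}$. For small $c_0$ this is at most $C\kappa\delta d^{-4}$.

The input loss is
$$1-\frac{8(1+u)}{15}-\frac{\kappa\delta\,\boldsymbol\theta^T\mathbf x}d+\kappa\delta\,\mathcal R(\bar u,\mathbf x),$$
where $\kappa\delta\mathcal R=\mathbb E\big((1+u)R+\delta\sigma1\{J\in\mathcal I\}x_J-1\big)_+\ge0$. Since $R\le3/5$ in this component, (3) gives $\mathcal R(0,\mathbf x^\circ)=0$.

The loss of hinge component $r$ is $\delta\,\mathbb E_r(g_r(\mathbf x,t)+\gamma\zeta-\bar uR)_+$, where $|R|\le2$.

Put $\mathcal L=(\Omega L-17/10)/(\kappa\delta)+\|\boldsymbol\theta\|^2/(2d)$. Adding the three contributions gives $|\mathcal L-\mathcal G|\le Cd^{-4}$ on $\mathcal K$, where
$$\mathcal G=\frac{\bar u^2/\gamma^2+\|\mathbf x\|^2/d+t^2}{2(1+\delta\bar u)}-\frac{\boldsymbol\theta^T\mathbf x}d+\frac{\|\boldsymbol\theta\|^2}{2d}+\mathcal R+\sum_r\mu_r\mathbb E_r(g_r+\gamma\zeta-\bar uR)_+.\tag{11}$$
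The function $\mathcal G(\bar u,\mathbf x,t)$ does not depend on $\mathbf D$.

*Step 3: Location of the minimizer.* By (11), on $\mathcal K$,
$$\mathcal G\ge\Phi_{\boldsymbol\theta}+\frac{\bar u^2}{4\gamma^2}-2K_0|\bar u|-K_0\gamma-8\delta.$$
Also $2K_0|\bar u|\le\bar u^2/(8\gamma^2)+8K_0^2\gamma^2$. By (3), the point $(0,\mathbf x^\circ,t^\circ)$ lies in $\mathcal K$, and $\mathcal G\le\Phi_{\boldsymbol\theta}+K_0\gamma$ there. Our choice of constants thus gives
$$\mathcal L\ge\Phi_{\boldsymbol\theta}+\frac{\bar u^2}{8\gamma^2}-\varepsilon\ \text{ on }\mathcal K,\qquad\mathcal L(0,\mathbf x^\circ,t^\circ)\le\Phi_{\boldsymbol\theta}(\mathbf x^\circ,t^\circ)+\varepsilon.\tag{12}$$

On the boundary of $\mathcal K$, either $|\bar u|=1$ or $\Phi_{\boldsymbol\theta}\ge9/2$. In both cases $\mathcal L>1+\varepsilon$. So $\mathcal L$ has an interior minimizer $(\bar u^*,\mathbf x^*,t^*)$. It is a global minimizer by convexity, and is unique because the Hessian there is positive definite. Now (12) gives (a), together with $|\bar u^*|\le4\gamma$.

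*Step 4: Exact zeros.* Under the assumption of (b), consider a hinge component with $\alpha_r\ne0$. At $\boldsymbol\beta^*$, one minus its margin is at most $\delta(-\varepsilon+9\gamma+4p^{-3})<0$, including the contribution of $\mathbf V$. These components therefore have zero loss near $\boldsymbol\beta^*$.

Let $L^\flat$ be the contribution to $L$ of all other components. It is convex and agrees with $L$ near $\boldsymbol\beta^*$, so $\boldsymbol\beta^*$ minimizes it. On $\mathcal V$ it is even in $t$. It is thus constant on the segment joining $(\bar u^*,\mathbf x^*,t^*)$ to $(\bar u^*,\mathbf x^*,-t^*)$. If $t^*\ne0$, this contradicts the uniqueness of the minimizer of $L$.

*Step 5: The carriers.* Choose a minimizer of $\mathcal G$ on $\mathcal K$ that does not depend on $\mathbf D$. Let $\tilde{\mathbf x}$ be its $\mathbf x$ coordinate and $\tilde{\mathbf v}$ the corresponding vector in $\mathcal V$. At this point $L$ exceeds its minimum by at most $Cd^{-4}$. Lemma 9 gives $\|\tilde{\mathbf v}-\mathbf v^*\|\le Cd^{-2}$.

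For uniformly random $\mathbf D$, Hoeffding's inequality and $\|\tilde{\mathbf x}\|^2\le16d$ give
$$\Pr\Big(\|\delta\mathbf Q\mathbf D\tilde{\mathbf x}/d\|_\infty>\frac1{8\sqrt d}\Big)\le2d\exp\Big(-\frac1{2048\delta^2}\Big)\le\frac1d.$$
Outside this event, (8) shows that each carrier has coefficient at least $(7/8-\delta)/\sqrt d-Cd^{-2}\ge1/(2\sqrt d)$. The anchor has coefficient at least $1-\delta$. In particular $|S^*|\ge d\ge\Gamma$, and Lemma 9 gives the rest of (c). ∎

### Proof of Lemma 5

*Step 1: The hinge sum.* Introduce a variable $y_{\nu,s}$ for each node $\nu$ at level $j$ and each $s\in\mathbb F_j$, and one further variable $z$. By (4), there are at most $26N\le d$ variables. With $\eta=1/100$, store them in distinct coordinates of $\mathbf x$ as
$$x_{\nu,s}=\eta_jy_{\nu,s},\qquad x_z=\sqrt N\,z,\qquad\text{where }\eta_0=1,\quad\eta_j=\frac{\eta}{A_j\sqrt{B_j}}\ \ (j\ge1).$$
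The leaf coordinates are those of $\mathcal I$. Put $t'=t\sqrt{d/N}$ and $\bar y=N^{-1}\sum_{\text{roots }\nu}y_{\nu,1}$. Define
$$\Pi(\mathbf y)=\sum_{j=1}^h\ \sum_{\nu\text{ at level }j}\ \sum_{s\in\mathbb F_j}\ \sum_{s_0\in\mathbb F_{j-1}}\Big(\sum_{i\in\mathbb F_{j-1}}y_{\nu i,\,s_0+s_1i+s_2i^2}-y_{\nu,s}\Big)_+,$$
$$\Psi=\frac{\Pi(\mathbf y)}d+\frac Nd\Big(\bar y-\frac14-z\Big)_++\frac Nd\Big(z-t'-\frac3{20}\Big)_+.\tag{13}$$

*Step 2: Verification of (1).* Each term of (13) is the positive part of an affine function of $(\mathbf x,t)$. We assign it a weight $\mu_r$ that is at least the sum of the absolute values of its coefficients, and divide by $\mu_r$ to obtain $g_r$. If the undivided function has gradient $\mathbf c_r$ in $\mathbf x$, then $\mu_r\mathbf a_r\mathbf a_r^T=\mathbf c_r\mathbf c_r^T/\mu_r$.

Let $C_0=\sup_j2A_j^5/\sqrt{B_j}$, which is finite and at least one. There are at most $NA_j^2/B_j$ terms at level $j$. Each has at most $2A_j$ nonzero coefficients, of size at most $1/(d\eta_j)$. We may therefore give each the weight
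$$\mu_r=\frac{C_0B_j}{\eta A_j^3d}\ge\frac{2A_j}{d\eta_j}.$$
These weights total at most $(C_0/\eta)\sum_jA_j^{-1}\le C_0/\eta$. For such a term and any $\mathbf e\in\mathbb R^d$, Cauchy–Schwarz gives
$$\frac{d(\mathbf c_r^T\mathbf e)^2}{\mu_r}\le\frac{2A_j^6}{\eta C_0}\sum_{i:\,c_{r,i}\ne0}e_i^2.$$
Each variable occurs in at most $2A_h$ of these terms. They thus contribute at most $CA_h^7$ to $\Gamma$.

Give the last two terms of (13) the weights $2C_0/\eta$ and $1$. These weights dominate the respective sums of absolute coefficients. Each of the two terms has $d\|\mathbf c_r\|^2\le A_h^2/\eta^2+1$. Since $A_h\le32(h+1)^2$, (1) holds with an absolute $K_0$ and with $\Gamma=C_2h^{14}$.

*Step 3: Decoding.* Dropping the squares of the internal-node coordinates and the unused coordinates gives $(d/N)\Phi_{\boldsymbol\theta}\ge\Phi^0$, where
$$\Phi^0=\frac{\|\mathbf y_{\mathcal I}-\boldsymbol\theta_{\mathcal I}\|^2}{2N}+\frac{\Pi(\mathbf y)}N+\Big(\bar y-\frac14-z\Big)_++\Big(z-t'-\frac3{20}\Big)_++\frac{z^2+t'^2}2.$$

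Consider all labellings below $\nu$ that obey (5) and give $\nu$ the label $s$. Let $y^\dagger_{\nu,s}$ be the largest number of leaves at which one of them agrees with the true labelling. Then $\mathbf y^\dagger_{\mathcal I}=\boldsymbol\theta_{\mathcal I}$, and
$$y^\dagger_{\nu,s}=\max_{s_0}\sum_iy^\dagger_{\nu i,\,s_0+s_1i+s_2i^2}.$$
Hence $\Pi(a\mathbf y^\dagger)=0$ for $0\le a\le1$. Also $0\le y^\dagger_{\nu,s}\le B_j$ at level $j$. At $\mathbf y=a\mathbf y^\dagger$, with the unused coordinates set to zero, this gives
$$\frac dN\Phi_{\boldsymbol\theta}-\Phi^0\le\frac1{2N}\sum_{j\ge1}\frac{NA_j}{B_j}\eta_j^2B_j^2\le\frac{\eta^2}2.\tag{14}$$

Suppose that $\omega=0$. Two different labels of a node give polynomials (5) whose difference is nonconstant, so they agree at no more than two children. By (4), labellings with different root labels therefore differ on at least a fraction $\prod_j(1-2/A_j)\ge3/4$ of the leaves. Thus $\bar y^\dagger\le1/4$. Take $(\mathbf x^\circ,t^\circ)$ to correspond to $(\mathbf y,z,t')=(\mathbf y^\dagger,0,0)$. Then $\Phi^0$ vanishes at this point, and $\Phi^0\ge(z^2+t'^2)/2$ everywhere.

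Suppose that $\omega=1$. For any $\mathbf y$, put $\Delta=1-\boldsymbol\theta_{\mathcal I}^T\mathbf y_{\mathcal I}/N$. Since $\|\boldsymbol\theta\|^2=N$, the first term of $\Phi^0$ is at least $\Delta^2/2$. Keep only the terms of $\Pi$ that belong to the true labelling. Their arguments telescope, which gives $\bar y+\Pi(\mathbf y)/N\ge1-\Delta$. Therefore
$$\begin{aligned}\Phi^0&\ge\frac{\Delta^2+z^2+t'^2}2+\frac9{20}\Big(\frac34-\Delta-z\Big)+\frac3{20}\Big(z-t'-\frac3{20}\Big)\\&=\frac{63}{400}+\frac12\Big\{\Big(\Delta-\frac9{20}\Big)^2+\Big(z-\frac3{10}\Big)^2+\Big(t'-\frac3{20}\Big)^2\Big\}.\end{aligned}$$
Here $\bar y^\dagger=1$, so $\Phi^0=63/400$ at $(\mathbf y,z,t')=(\frac{11}{20}\mathbf y^\dagger,\frac3{10},\frac3{20})$. Take $(\mathbf x^\circ,t^\circ)$ to correspond to this point.

In both cases (3) holds. By (14) and $d/N\le64$, any $(\mathbf x,t)$ as in the lemma satisfies
$$(z-3\omega/10)^2+(t'-3\omega/20)^2\le\eta^2+256\varepsilon<0.02^2.$$
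If $\omega=1$, then $t\ge0.13/8>1/100$. If $\omega=0$, the only $g_r$ that involves $t$ is $(N/d)(z-t'-3/20)$, and it is at most $-0.11/64<-\varepsilon$. ∎

### Proof of Lemma 6

Draw a Poisson number of observations with mean $2n$. Record the component of each, and record $(J,\sigma)$ for those from the input component. The counts of the pairs $(j,\pm1)$, $j\in\mathcal I$, are sufficient for $\boldsymbol\theta$. They are independent Poisson variables with means $\lambda(1\pm\kappa\theta_j)/2$, where $\lambda=2n/(\Omega d)\le n/d$.

By Chebyshev's inequality, at least $n$ observations are drawn with probability at least $1/2$. On this event the first $n$ have law $\overline P_\omega$. So $\mathrm{TV}(\overline P_0,\overline P_1)$ is at most twice the distance between the two laws of the counts.

Let $\mathsf Q^j_s$ be the law of the counts below a level $j$ node with label $s$. Let $1-\rho_j$ be the total mass of the measure $\min_s\mathsf Q_s^j$.

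For a leaf, let $\mathsf Q_\emptyset$ be the law of its counts when $\boldsymbol\theta=\mathbf 0$. The Poisson bound $\mathrm{KL}(\mathrm{Poi}(a')\,\|\,\mathrm{Poi}(a))\le(a'-a)^2/a$ gives $\mathrm{KL}(\mathsf Q_s^0\|\mathsf Q_\emptyset)\le\lambda\kappa^2$. By Pinsker's inequality,
$$\rho_0\le\sum_{s\in\mathbb F_0}\mathrm{TV}(\mathsf Q^0_s,\mathsf Q_\emptyset)\le16\kappa\sqrt\lambda\le\delta\sqrt{n/d}.$$

For $j\ge1$, write $\mathsf Q_s^{j-1}=\mathsf Q+\mathsf Q'_s$, where $\mathsf Q=\min_s\mathsf Q_s^{j-1}$ and each $\mathsf Q_s'$ has mass $\rho_{j-1}$. Then
$$\mathsf Q_s^j=\frac1{A_{j-1}}\sum_{s_0}\bigotimes_{i\in\mathbb F_{j-1}}\big(\mathsf Q+\mathsf Q'_{s_0+s_1i+s_2i^2}\big).$$
Expand the product. A term with at most one primed factor does not depend on $s$ after averaging over $s_0$, because each child's label is uniform. The remaining terms have total mass at most $A_{j-1}^2\rho_{j-1}^2$. Hence $\rho_j\le A_{j-1}^2\rho_{j-1}^2$, and (4) gives
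$$64A_j^2\rho_j\le(64A_{j-1}^2\rho_{j-1})^2.$$
It follows that $\rho_h\le(2^{14}\rho_0)^{2^h}$. There are at most $d$ trees, independent given $\omega$, and each contributes at most $\rho_h$ to the distance. ∎

### Proof of Theorem 7

(a) Choose a power $d$ of $4$ in $(q/10,2q/5]$, so that $1+d+k\le q$. Put
$$h=\lceil\log_2\log_2d\rceil+1,\qquad\delta=100\,b\sqrt k.$$
For large $q$ we have $32B_h\le d$ and $C_2h^{14}\le\sqrt{\log d}$. For small $c_1$ we have $\delta^2\le c_0/\log d$ and $2^{14}\delta\sqrt{n/d}\le1/2$.

Use the hinge sum of Lemma 5. Draw $\mathbf D$ uniformly, independently of the labelling. By Lemma 6, the two resulting laws of the sample are within distance $2/d$.

Let $S_0$ consist of the anchor and the carriers, and let $S_1=S_0\cup T$. By Lemmas 4 and 5, the coefficients on $T$ vanish if $\omega=0$. They are at least $\delta/(100\sqrt k)=b$ if $\omega=1$. Also $1/(2\sqrt d)\ge b$. Thus, under either prior, with probability at least $1-1/d$, we have $P_{\boldsymbol\theta,\mathbf D}\in\mathcal P(p,q,b)$ and $S^*=S_\omega$, with Hessian eigenvalues at most $M_0C_2h^{14}$.

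The events $\{|\widetilde S\triangle S_\omega|<k/2\}$, $\omega=0,1$, are disjoint. For one value of $\omega$, the corresponding event therefore fails with probability at least $1/2-1/d$ under its mixture. Discarding the exceptional distributions costs at most $1/d$ more, and $2/d\le20/q$.

(b) Use the same construction with a fixed $h\ge1$ such that $2^h\ge6/\iota$. Now $2^{14}\delta\sqrt{n/d}\le Cq^{-\iota/2}$, so Lemma 6 again gives distance at most $2/d$ for large $q$. The bound $M_0C_2h^{14}$ depends only on $\iota$.

(c) Use (2) with $\mathbf w=\mathbf 0$ and two equally likely components. Let $R=R_0$ in the first and $R=(8+\zeta)/15$ in the second. In both, let $\mathbf W=\boldsymbol\xi+\mathbf V$, where $\boldsymbol\xi$ now consists of $p-1$ independent signs. Under $P_0$ all signs are fair. Under $P_j$, the sign $\xi_j$ has mean $b$ in the second component. Lemma 9 applies with absolute constants.

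Under $P_j$, symmetry reduces the minimization to $(u,v_j)$. For $|u|,|v_j|\le1/10$, the calculation in Step 2 of the proof of Lemma 4 is exact, and gives
$$2L=\frac{17}{10}+\frac{u^2+7v_j^2/6}{10(1+u)}-bv_j.$$
The gradient vanishes at $1+u=(1-150b^2/7)^{-1/2}$ and $v_j=30b(1+u)/7$. For large $q_0$, $b$ is small and this point lies well inside the region of Lemma 9. Enlarging $M_0$ if necessary, we have $P_j\in\mathcal P(p,q,b)$, with two relevant features. Similarly $P_0\in\mathcal P(p,q,b)$, with only the anchor relevant.

If the component and $\boldsymbol\xi$ are revealed, the likelihood ratio of $P_j$ to $P_0$ is $1+b\,\xi_j1\{\text{second component}\}$. The chi-squared divergence of $(p-1)^{-1}\sum_jP_j^{\otimes n}$ from $P_0^{\otimes n}$ is therefore at most
$$\frac{(1+b^2/2)^n-1}{p-1}\le\frac{\sqrt p}{p-1}.$$
The total variation distance is then at most $p^{-1/4}$, and the testing argument of (a) applies. ∎

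### Proof of Theorem 8

Take $C=2K^2$ and $c=c_1/4$. Since $\ell=\log p$, Theorem 3 bounds the number of errors by $K^2q/(nb^2)$ whenever $nb^2\ge C\log p$. This bound is less than one in the first case of (a), so both upper bounds follow.

Suppose that $nb^2\le c(q+\log p)$. If $q\ge\log p$, apply Theorem 7(a) with $k=1$; here $b^2\le1/(4q)\le c_1/\log q$ for large $q$. If $q<\log p$, apply Theorem 7(c).

For (b), take $k=\lfloor c_1q/(nb^2)\rfloor$. Then $1\le k\le q/2$ and $k/2\ge cq/(nb^2)$. Moreover,
$$kb^2\le\frac{c_1q}n\le\frac{c_1}{4nb^2}\le\frac{c_1}{\log q},$$
so Theorem 7(a) applies. ∎
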